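# A Square-Root Law for Defending a Cooperative Team Against Adversaries of Unknown Severity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of defending a cooperative team when neither the victim nor the severity of an attack is known. In the Bayesian game of Kazari and Dán, the attacks on each of $N$ potential victims are divided into $K$ levels by the damage they do to a reference policy. For a coordinated team with observable states and a uniform prior, we show that the cost of an $\epsilon$-optimal defense is governed by $D=N\min\{K,\epsilon^{-1/2}\}$. With horizon $H$, a globally $\epsilon$-optimal defense can be computed in time $\mathrm{poly}\cdot(NH/\epsilon)^{O(D)}$ and executed with $\tilde O(D)$ bits of memory. Conversely, $\Omega(D)$ bits can be necessary, and under Gap-ETH so can $2^{\Omega(D)}$ time. Thus the worst-case running time grows exponentially with the number of levels until $K\approx\epsilon^{-1/2}$, and further refinement is essentially free. For fixed $N$ and arbitrary priors, we obtain a polynomial-time approximation scheme, and we rule out a fully polynomial one unless P = NP.

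## 1 Introduction

A team trained by cooperative multi-agent reinforcement learning (c-MARL) can fail when one member is compromised. Preparing only for the worst attack may cost a great deal against milder ones. Kazari & Dán (2026) therefore give each attack a *severity*, its normalized damage to a fixed reference policy. Their method, BATPAL, cuts the severity range into $K$ equal intervals and trains one recurrent policy against the worst attack in each.

The partition replaces a continuum of types that they regard as computationally infeasible, and on their benchmarks the training cost grows at most about linearly in $K$. Their convergence result concerns stationary points of the adversary's subproblem. This leaves a basic question: **how many severity levels must a defender tell apart, and what does each one cost?**

Two opposite answers are plausible. Severity is one number, so a few running statistics might suffice for any $K$. On the other hand, a belief over the types has about $NK$ coordinates, and planning against $K$ arbitrary fixed attacks is NP-hard even at constant accuracy. We show that the answer lies between these. Our contributions are the following.

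(1) Under a uniform prior, $O(\epsilon^{-1/2})$ unevenly spaced levels per victim preserve the loss of every defense to within $\epsilon$, in every game. Equal intervals can require $\Omega(1/\epsilon)$ levels.

(2) We give an algorithm that is globally $\epsilon$-optimal among all history-dependent defenses. It stores one number per retained type and one likelihood ratio for the team's own behavior.

(3) We prove lower bounds on memory and on the exponent of the running time that match up to logarithmic factors. They rest on an embedding which shows that, at scale $1/m^2$, a severity axis with $m$ levels can imitate $m$ unrelated types.

**Related Work:** Li et al. (2024) model an unknown victim as a Bayesian type. Sun & Wang (2026) study learning under hidden action overwrites without severity constraints, and we use their centralized team and blind attacker. Liu et al. (2024) show that exponentially many policies can be needed to cover all state attacks. The severity game can be solved exactly in sequence form (Koller et al., 1996), at a cost exponential in $H$. Belief-space solvers (Horák et al., 2023; Kaplowitz et al., 2026) work in a simplex whose dimension grows with the number of types. Memory in general stochastic games is studied by Bose et al. (2024) and Hansen et al. (2025). We know of no earlier approximation scheme or complexity lower bound for the severity game.

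Several of our tools are classical. Convex curves can be approximated with $O(\epsilon^{-1/2})$ segments (Dudley, 1974; Rote, 1992). Promising a payoff to each type is standard under incomplete information (Aumann & Maschler, 1995; De Meyer, 1996). Dynamic programming over payoff sets goes back to Abreu et al. (1990); see MacDermed & Isbell (2009) and Gan & Mandal (2026) for algorithms. Our lower bounds use screening menus (Mussa & Rosen, 1978) and the entropy argument for random access codes (Ambainis et al., 1999).

## 2 Model and Problem Formulation

### 2.1 c-MARL Model

We consider a known finite cooperative game with observable states in layers $\mathcal S_0=\{s_0\},\dots,\mathcal S_H$. Public signals, including rewards, can be made part of the state. Action sets may depend on the state, with at most $B$ joint actions in each state. We use nonnegative losses whose sum along any possible path is at most one. Appendix B treats discounting.

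There are $N$ potential victims. At each step the team draws a joint *plan* $\mathbf b$, possibly using shared secret randomness. The adversary simultaneously chooses an action $a$ for its victim $v$, and $(a,\mathbf b^{-v})$ is executed. We denote the loss by $c^v(s,a,\mathbf b)$ and the transition kernel by $P^v(s'|s,a,\mathbf b)$. The plan and the next state then become public, while $v$ and $a$ stay hidden.

A *defense* $\pi$ maps public histories to distributions over plans. An *attack* $\rho$ may also depend on its own past actions. The expected total loss is $L(\pi,\rho)$, or $L_s(\pi,\rho)$ when play starts at $s$. Without an attack it is $L(\pi)$.

### 2.2 Severity Types

Fix a Markov reference policy $\pi_0$. Let $\underline L^v(s)$ and $\overline L^v(s)$ be the minimum and maximum of $L_s(\pi_0,\rho)$ over attacks on $v$, and assume $\Delta^v=\overline L^v(s_0)-\underline L^v(s_0)>0$. The severity of $\rho$ is

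$$\eta_\rho=\frac{L(\pi_0,\rho)-\underline L^v(s_0)}{\Delta^v}.$$

When $\pi_0$ is an optimal cooperative profile, this is the definition of Kazari & Dán (2026). Type $(v,k)$ may use any attack on $v$ with $\eta_\rho\in(\frac{k-1}K,\frac kK]$. Let $\ell_{v,k}(\pi)$ be the supremum of $L(\pi,\rho)$ over these attacks.

### 2.3 Problem Statement

For a prior $p$ with mass $p_0$ on no attack, the team minimizes

$$J_p(\pi)=p_0L(\pi)+\sum_{v,k}p_{v,k}\,\ell_{v,k}(\pi).$$

This is the max–min objective of BATPAL, evaluated at the start of the episode. A defense is *$\epsilon$-optimal* if it is within $\epsilon\le1/2$ of the minimum.

A defense *uses $\log_2M$ bits* if it has a private memory with $M$ values and operates as follows. It draws the plan from the state and the memory. It then draws the next memory from these, the plan and the next state.

We write $|\mathcal M|$ for the bit length of the game, the reference and the integer $K$, and $|p|\ge K$ for that of the prior. Finally, we set

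$$D=\begin{cases}N\min\{K,\ \epsilon^{-1/2}\}&\text{if }p_{v,k}\text{ does not depend on }k,\\ N\min\{K,\ \epsilon^{-1},\ \sqrt{\epsilon^{-1}\ln(2K)}\}&\text{otherwise.}\end{cases}$$

All proofs are in Appendix A.

## 3 How Many Severity Levels Matter

The adversary can randomize between attacks, and this ties the levels together.

**Proposition 3.1.** *Fix $\pi$ and $v$. The function $f(\eta)=\max\{L(\pi,\rho):\eta_\rho=\eta\}$ is continuous and concave on $[0,1]$, and $\ell_{v,k}(\pi)$ is its maximum on $[\frac{k-1}K,\frac kK]$. The sequence $k\mapsto\ell_{v,k}(\pi)$ is concave.*

Most levels can therefore be dropped before the game is even known.

**Proposition 3.2.** *From $p$ and $\epsilon$ alone, one can compute in time $\mathrm{poly}(|p|,1/\epsilon)$ a prior $q$ supported on $O(D)$ types such that, in every game and for every defense,*

$$J_q(\pi)\le J_p(\pi)\le J_q(\pi)+\epsilon/2.$$

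For uniform priors, the retained levels are spaced quadratically from both ends of the severity range. Simply using fewer equal intervals is less accurate. Consider a one-step game where the reference loses $0$ if the victim cooperates and $1$ otherwise, while a safe action always loses $\frac12+\frac1{4K}$. With $K$ equally likely levels the reference has objective $\frac12+\frac1{2K}$, so the safe action is selected. If severity is in fact uniform on $[0,1]$, this choice is suboptimal by $\frac1{4K}$.

An ensemble of arbitrary fixed attacks is much harder to handle. Let the team assign the variables of a formula one at a time, with one attack per clause. Each attack ends the game at zero loss once its clause is satisfied, and otherwise causes loss one. The optimal loss is the least fraction of violated clauses, which is NP-hard to approximate within a constant (Arora et al., 1998). This is the familiar hardness of multi-model MDPs (Steimle et al., 2021).

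## 4 Computing a Robust Defense

### 4.1 Severity as a Penalty

Taking expectations over $\mathbf b\sim\pi_0(\cdot|s)$ and $s'\sim P^v(\cdot|s,a,\mathbf b)$, define the action gaps

$$\underline g^v(s,a)=\frac{\mathbb E[c^v+\underline L^v(s')]-\underline L^v(s)}{\Delta^v},\qquad \overline g^v(s,a)=\frac{\overline L^v(s)-\mathbb E[c^v+\overline L^v(s')]}{\Delta^v}.$$

Each is nonnegative and vanishes for some action in every nonterminal state. By telescoping, their expected sums under $(\pi_0,\rho)$ are $\eta_\rho$ and $1-\eta_\rho$, respectively.

A *price* for type $z=(v,k)$, with multiplier $\mu\ge0$, is one of the two pairs

$$(g_z,\beta_z)=\Big(\mu\underline g^v,\ \mu\tfrac kK\Big)\qquad\text{or}\qquad(g_z,\beta_z)=\Big(\mu\overline g^v,\ \mu\tfrac{K-k+1}K\Big).$$

The no-attack type has one dummy action and zero price. Let $G_{z,s}(\rho)$ be the expected sum of $g_z$ from $s$ under $(\pi_0,\rho)$. For a weight $w\ge0$, put

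$$U_z(s,w,\pi)=\max_\rho\,\big[L_s(\pi,\rho)-w\,G_{z,s}(\rho)\big].$$

Some attack pays no penalty, so $U_z\in[0,1]$ however small $\Delta^v$ is.

**Proposition 4.1.** *Every price satisfies $\ell_z(\pi)\le U_z(s_0,1,\pi)+\beta_z$, with equality for some price with $\mu\le K$. If $\pi$ starts with plan distribution $x$ and continues with $\pi_{\mathbf b,s'}$, then*

$$U_z(s,w,\pi)=\max_a\Big\{-wg_z(s,a)+\sum_{\mathbf b:x_{\mathbf b}>0}x_{\mathbf b}\Big[c^v(s,a,\mathbf b)+\sum_{s'}P^v(s'|s,a,\mathbf b)\,U_z\Big(s',\tfrac{w\pi_0(\mathbf b|s)}{x_{\mathbf b}},\pi_{\mathbf b,s'}\Big)\Big]\Big\}.\tag{1}$$

Thus $w$ is the likelihood ratio of the team's past plans under the reference and under the defense. When the team does something the reference would rarely do, $w$ falls and severity restrains the adversary less. One weight serves all types.

### 4.2 The Algorithm

Let $Z$ be the support of $q$, and let $\delta=1/\lceil8H/\epsilon\rceil$. Write $\Gamma[x,y]$ for the set consisting of zero and the integer powers of $1+\delta$ in $[x,y]$. We enumerate all choices of prices for $Z$ with multipliers in $\Gamma[\delta/2,K]$. For each choice, set

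$$w_{\min}=\frac{\delta}{1+H\max_{z,s,a}g_z(s,a)},\qquad W_t=\Gamma\big[w_{\min}/2,\ (B/\delta)^t\big].$$

We compute backward a set $\mathcal C(s)$ of *certificates* $(w,u)$, each promising that type $z$ obtains at most $u_z$ at weight $w$. In the last layer, $\mathcal C(s)=W_H\times\{0\}$.

For $s\in\mathcal S_t$, we accept $(w,u)\in W_t\times\{0,\delta,\dots,2\}^Z$ if the following linear program is feasible. Its variables are a plan distribution $x$ and numbers $y_{\mathbf b,s'}(w',u')\ge0$ for $(w',u')\in\mathcal C(s')$. Its constraints, for all $\mathbf b,s',z,a$, are

$$\sum_{w',u'}y_{\mathbf b,s'}(w',u')=x_{\mathbf b},\qquad \sum_{w',u'}w'\,y_{\mathbf b,s'}(w',u')\le w\,\pi_0(\mathbf b|s),\tag{2}$$

$$u_z\ge-wg_z(s,a)+\sum_{\mathbf b}x_{\mathbf b}c^v(s,a,\mathbf b)+\sum_{\mathbf b,s',w',u'}P^v(s'|s,a,\mathbf b)\,y_{\mathbf b,s'}(w',u')\,u'_z.\tag{3}$$

We store one solution per certificate. The associated defense keeps a certificate in memory, draws $\mathbf b\sim x$, observes $s'$, and draws the next certificate from $y_{\mathbf b,s'}/x_{\mathbf b}$.

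**Proposition 4.2.** *Let $s\in\mathcal S_t$.*

*(i) The defense started at $(w,u)\in\mathcal C(s)$ satisfies $U_z(s,w,\cdot)\le u_z$ for all $z$.*

*(ii) For every $w\in W_t$ and every defense $\pi$, some $(w,u)\in\mathcal C(s)$ satisfies $u_z\le U_z(s,w,\pi)+3(H-t)\delta$ for all $z$.*

The algorithm returns the defense whose prices and certificate $(1,u)\in\mathcal C(s_0)$ minimize $\sum_zq_z(u_z+\beta_z)$.

**Theorem 4.3.** *The algorithm returns an $\epsilon$-optimal defense, and $\min J_p$ to within $\epsilon$, in time $\mathrm{poly}(|\mathcal M|,|p|)\cdot(NH/\epsilon)^{O(D)}$. The defense uses $O(D\log(H/\epsilon)+\log|\mathcal M|)$ bits.*

Since $D\le N/\epsilon$, the time is polynomial for fixed $N$ and $\epsilon$, for every prior and every number of levels.

## 5 Lower Bounds

In this section the prior is uniform on the $NK$ adversarial types, and we write $J$ for $J_p$.

### 5.1 Embedding Unrelated Types in the Severity Axis

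In an *announcement game*, a sender has a uniformly random private type $z\in[N]\times[m]$ and chooses a bit string $\sigma$, one bit per round. A responder sees a *window*, which is updated deterministically from the round, the previous window and the new bit.

There are $Q\ge m$ *tests*, each scheduled after a given round. One is drawn uniformly and is revealed only when it occurs. At test $j$ the responder chooses $r\in\{0,1\}^N$, the game ends, and the sender scores $\chi_j(z,o,r)\in[0,h_j(z)]$, where $o$ is the current window. A responder $\hat\pi$ has cost

$$\Psi(\hat\pi)=\frac1{Nm}\sum_z\ \max_\sigma\ \sum_j\mathbb E\big[\chi_j(z,o,r)\mid\sigma,j\big].$$

Its memory is measured as in Section 2.3, with the round or test and the window as the state. The game is *$C$-bounded* if

$$\sum_kh_j(v,k)\le C\quad\text{for all }j,v,\qquad\sum_jh_j(z)\le C\quad\text{for all }z.$$

The scores need not be monotone or smooth in $k$.

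**Proposition 5.1.** *Take a $C$-bounded announcement game, a rational $\tau\in(0,1)$ and $K\ge m/\tau$. Let $\nu=\tau/(16CmQ)$. There are a cooperative game with $N+1$ agents, a deterministic optimal reference and a number $J_0\in[0,1/4]$ with the following properties.*

*(i) Every responder $\hat\pi$ gives a defense with $J\le J_0+\nu\Psi(\hat\pi)+\tau^2/m^2$.*

*(ii) For every defense $\pi$, some responder $\hat\pi$ with no more memory satisfies $J(\pi)\ge J_0+\nu\Psi(\hat\pi)-\tau^2/m^2$.*

*The game does not depend on $K$, and its horizon is the number of rounds plus two. The game and $J_0$ can be computed in time polynomial in the length of the given data, $K$ and $(m+1)^N$.*

The difficulty is that losses in the severity game cannot depend on the type. We let the victim report a type, and we design the losses so that its severity constraint makes truthful reporting optimal.

### 5.2 Memory and Time

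**Theorem 5.2.** *Whenever $\min\{K,\epsilon^{-1/2}\}\ge2^{10}$, there is a game with $N+1$ agents, horizon $O(D)$ and a deterministic optimal reference in which every $\epsilon$-optimal defense uses more than $2^{-14}D$ bits.*

This bound is unconditional. It applies to the finite-precision hidden state of any recurrent policy, however large the network and however it was trained.

For the time bound we use Gap-ETH (Dinur, 2016; Manurangsi & Raghavendra, 2017). This hypothesis concerns 3-CNF formulas with $n$ variables and $O(n)$ clauses. It states that time $2^{\Omega(n)}$ is needed to distinguish satisfiable formulas from those in which every assignment violates some constant fraction of the clauses.

**Theorem 5.3.** *Consider the task of approximating $\min J$ within $\epsilon$, and the task of outputting the first plan distribution of some $\epsilon$-optimal defense.*

*(i) Unless P = NP, neither can be done in time polynomial in the input length and $1/\epsilon$, even with two agents and a known victim.*

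*(ii) Under Gap-ETH there is $c_0>0$ such that, for every fixed $N$, neither can be done in time $\mathrm{poly}(|\mathcal M|,|p|)\cdot2^{c_0D}$.*

## 6 Conclusion

At accuracy $\epsilon$ and under a uniform prior, a severity axis behaves like $\epsilon^{-1/2}$ unrelated types per victim. That many suffice, and in the worst case each costs a constant number of bits of memory and a constant factor in time. A logarithmic gap remains between our bounds. Our algorithm assumes a known model, observable states and a coordinated team whose past plans are public. If plans are hidden from the adversary, its loss guarantee still holds, but we do not know whether the optimum of that game admits an approximation scheme.

# Appendix

## A Proofs

### A.1 Proof of Proposition 3.1

The adversary has perfect recall, so its attacks are equivalent to mixtures of the finitely many deterministic attacks. The pairs $(\eta_\rho,L(\pi,\rho))$ therefore form a convex polygon that projects onto $[0,1]$. Its upper boundary is $f$, which is thus continuous and concave. By continuity, we may close each severity interval.

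The midpoint of maximizers for levels $k-1$ and $k+1$ lies in the closed interval of level $k$. Hence $\ell_{v,k}\ge(\ell_{v,k-1}+\ell_{v,k+1})/2$. ∎

### A.2 Proof of Proposition 3.2

We keep $p_0$ unchanged and treat each victim separately, normalizing its prior to total mass one. Keeping all $K$ levels has no error, so assume $K\ge3$.

Choose a set $T\subseteq[K]$ of nodes containing $1$ and $K$. Split the mass of every other level between its two neighboring nodes, preserving its mean. This defines $q$, and it amounts to replacing $\ell_{v,\cdot}$ by its linear interpolant on $T$. By concavity, $J_q\le J_p$.

**The error of a node set.** For $1<x<K$, let $t_x(k)=\min\{\frac{k-1}{x-1},\frac{K-k}{K-x}\}$. A concave sequence with values in $[0,1]$, extended linearly between integers, equals its nonnegative chord plus $\sum_x\alpha_xt_x$ with $\alpha_x\ge0$. Every $t_x$ is at least $1/2$ at $(K+1)/2$, so $\sum_x\alpha_x\le2$.

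If $x\in T$, interpolation is exact for $t_x$. If $x$ lies between consecutive nodes $i<j$, the error vanishes outside $(i,j)$. Inside, it is at most

$$1-\min\{t_x(i),t_x(j)\}\le\omega_{ij}:=\frac{j-i}{\min\{j-1,K-i\}}\le1.$$

Let $p_{ij}$ be the mass strictly between $i$ and $j$. The total error is at most $2\max p_{ij}\omega_{ij}$, so it suffices to ensure $p_{ij}\omega_{ij}\le\epsilon/4$ in every cell.

**Choice of nodes.** Rescale level $k$ to $(k-1)/(K-1)$. To *mark* a real point, we put the nearest level on each side of it into $T$. A cell $[y,y']$ with an interior level then has no marked point in its interior.

For the uniform prior, let $r=\lceil4/\sqrt\epsilon\rceil$ and mark $(l/r)^2$ and $1-(l/r)^2$ for $0\le l\le r$. Then

$$p_{ij}\omega_{ij}\le\frac{(y'-y)^2}{\min\{y',1-y\}}\le4\max\Big\{(\sqrt{y'}-\sqrt y)^2,\ (\sqrt{1-y}-\sqrt{1-y'})^2\Big\}\le\frac4{r^2}\le\frac\epsilon4.$$

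For any prior, $O(1+1/\phi)$ quantile nodes ensure $p_{ij}\le\phi$. Taking $\phi=\epsilon/4$ gives $O(1/\epsilon)$ nodes.

If $\epsilon\ln K<1$, we can instead take a rational $\omega<1$ of order $\sqrt{\epsilon\ln K}$ and set $\phi=\epsilon/(4\omega)$. We also mark $(1-\omega)^l$ and $1-(1-\omega)^l$ for $0\le l\le\lceil\omega^{-1}\ln K\rceil$. These points come within $1/K$ of both ends, so every cell with an interior level has $\omega_{ij}\le\omega$. This uses $O(\sqrt{\epsilon^{-1}\ln K})$ nodes. ∎

### A.3 Proof of Proposition 4.1

Every attack of type $z$ has $G_{z,s_0}(\rho)\le\beta_z$, which gives the inequality.

For equality, let $f$ be as in Proposition 3.1. If $f$ attains its maximum in $[\frac{k-1}K,\frac kK]$, take $\mu=0$. If all maximizers lie to the right, then $\ell_z(\pi)=f(k/K)$. Let $\mu$ be a supergradient of $f$ at $k/K$. It satisfies $0\le\mu\le(f(k/K)-f(0))/(k/K)\le K$. The first kind of price gives

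$$U_z(s_0,1,\pi)+\beta_z=\max_\eta\,[f(\eta)-\mu\eta]+\mu k/K=f(k/K).$$

If all maximizers lie to the left, apply the same argument to $1-\eta$ and the second kind of price.

For (1), fix the adversary's first action $a$. It can choose its continuation $\rho'$ separately for each $(\mathbf b,s')$, and that branch contributes

$$P^v(s'|s,a,\mathbf b)\,\big[x_{\mathbf b}L_{s'}(\pi_{\mathbf b,s'},\rho')-w\pi_0(\mathbf b|s)\,G_{z,s'}(\rho')\big].$$

If $x_{\mathbf b}>0$, the maximum over $\rho'$ is the corresponding term of (1). If $x_{\mathbf b}=0$, the maximum is zero, because some continuation pays no penalty. ∎

### A.4 Proof of Proposition 4.2

Both parts are immediate for $t=H$, and we use backward induction.

**(i)** Take a deterministic attack with first action $a$ and continuations $\rho_{\mathbf b,s'}$. These do not depend on the next certificate, which is private. By induction, the loss after certificate $(w',u')$ is at most $u'_z+w'G_{z,s'}(\rho_{\mathbf b,s'})$. Averaging and using (2) and (3), the loss from $s$ is at most

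$$u_z+wg_z(s,a)+w\sum_{\mathbf b,s'}\pi_0(\mathbf b|s)P^v(s'|s,a,\mathbf b)\,G_{z,s'}(\rho_{\mathbf b,s'})=u_z+wG_{z,s}(\rho).$$

**(ii)** We first record two rounding bounds. If $w'\ge w/(1+\delta)$, then $L-w'G\le(L-wG+\delta L)/(1+\delta)$. Since $U_z\ge0$ and $L\le1$, this gives

$$U_z(s,w',\pi)\le U_z(s,w,\pi)+\delta.\tag{4}$$

For arbitrary $w'\ge0$, we have

$$U_z(s,w',\pi)\le U_z(s,w,\pi)+w\max_\rho G_{z,s}(\rho).\tag{5}$$

Hence rounding any $w\le(B/\delta)^{t+1}$ down to $W_{t+1}$ costs at most $\delta$: use (4) if $w\ge w_{\min}$, and (5) otherwise.

Let $x$ be the first plan distribution of $\pi$. If $x_{\mathbf b}\ge\delta/B$, then $w\pi_0(\mathbf b|s)/x_{\mathbf b}\le(B/\delta)^{t+1}$, and we round this ratio down to $w_{\mathbf b}\in W_{t+1}$. For the remaining plans, which have total probability at most $\delta$, we set $w_{\mathbf b}=0$.

For each $(\mathbf b,s')$, put mass $x_{\mathbf b}$ on the certificate that induction provides for $w_{\mathbf b}$ and $\pi_{\mathbf b,s'}$. Then (2) holds. Compared with (1), rounding costs at most $\delta$, and the remaining plans cost at most $\delta$ because $U_z\in[0,1]$. The right side of (3) is therefore at most

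$$U_z(s,w,\pi)+2\delta+3(H-t-1)\delta.$$

Round this number up to a multiple of $\delta$ to obtain $u_z$. It satisfies the claimed bound, and $u_z\le1+3H\delta\le2$. ∎

### A.5 Proof of Theorem 4.3

Let $\pi^*$ minimize $J_p$. For each type, take a price attaining equality for $\pi^*$ in Proposition 4.1, and round its multiplier down to $\Gamma[\delta/2,K]$. This does not increase $\beta_z$. The multiplier and the weight enter $U_z$ only through their product, and $G_{z,s_0}\le\mu$. So $U_z(s_0,1,\pi^*)$ increases by at most $\delta$, by (4) if $\mu\ge\delta$ and by (5) otherwise.

By Proposition 4.2(ii), the minimum $A$ found by the algorithm satisfies

$$A\le J_q(\pi^*)+(3H+1)\delta\le J_p(\pi^*)+\epsilon/2.$$

By Propositions 4.1 and 4.2(i), the returned defense has $J_q\le A$, and hence $J_p\le A+\epsilon/2$. This proves both accuracy claims.

Each $\Delta^v$ is obtained by backward induction on rational data, so it has polynomial bit length. Therefore $|W_H|\le\mathrm{poly}(|\mathcal M|,1/\delta)$. There are at most $|W_H|(2/\delta+1)^{|Z|}$ certificates, which gives the memory bound. Each linear program has size polynomial in this number, $|\mathcal M|$ and $1/\delta$.

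Each type has $O(\delta^{-1}\ln(2K/\delta))$ candidate prices. Since $x^n\le n!\,e^x$, the number of joint choices is at most $O(1/\delta)^{|Z|}\,|Z|!\cdot2K/\delta$. The time bound follows from $|Z|=O(D)$ and $D\le N/\epsilon$. ∎

### A.6 Proof of Proposition 5.1

**The game.** The agents are the $N$ potential victims and a *guard*. With probability $1-\tau$, the initial state leads to a *side state* $*$. Otherwise it leads to the announcement game, whose states record the round or test and the window. After a round, each test scheduled there occurs with probability one over the number of tests not yet passed.

A potential victim may idle or be active. An active agent submits a bit during a round, and a report $a\in[m]$ at a test or the side state. If nobody is active, play ends with loss $0$. If two or more agents are active, play ends with loss $1$. Finished play continues through zero-loss states. We identify idling with the report $0$.

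At a test or the side state, the guard either *follows* or gives a response $r$. If only $v$ is active at test $j$ and it reports $a$, play ends with loss

$$X_j(a)\ \text{ if the guard follows},\qquad Y_j(a)+\kappa\chi_j((v,a),o,r)\ \text{ otherwise},$$

where $\kappa=1/(16Cm)$. At the side state the two losses are $X_*(a)$ and $Y_*(a)$. The reference always idles and follows. Its loss without an attack is zero, so it is optimal.

**The losses.** Fix $v$ and omit it from the notation. With $h_j(0)=0$, put

$$e_j(k)=\frac{h_j(k-1)+h_j(k)}{4C},\qquad d_j(k)=e_j(k)+\frac1{2m}-\frac1Q\sum_{j'}e_{j'}(k).$$

By $C$-boundedness and $Q\ge m$,

$$d_j(k)\ge e_j(k)=4m\kappa\,\big(h_j(k-1)+h_j(k)\big),\qquad\sum_kd_j(k)\le1,\qquad\frac1Q\sum_jd_j(k)=\frac1{2m}.\tag{6}$$

Let $\theta_k=\frac{m+1-k}{2m}$ and $\lambda_k=\theta_k-\frac1{4m}>0$. Define

$$X_j(a)=\sum_{l\le a}d_j(l),\qquad Y_j(a)=\sum_{l\le a}\theta_ld_j(l),\qquad X_*(a)=\frac a{2m},\qquad Y_*(a)=\sum_{l\le a}\frac{\lambda_l}{2m}.$$

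For $a\ge1$, (6) gives $Y_j(a)+\kappa h_j(a)\le X_j(a)/2+d_j(a)/(4m)\le X_j(a)\le1$. Also $Y_*\le X_*$. So all losses lie in $[0,1]$, and responding is never worse than following. The largest loss against the reference is $1/2$, obtained by always reporting $m$. Hence $\eta_\rho=2L(\pi_0,\rho)$.

**Truthful reports.** Fix $k\in[m]$, and let $F_j=Y_j-\lambda_kX_j$ and $F_*=Y_*-\lambda_kX_*$. The difference $\theta_l-\lambda_k$ is at least $\frac1{4m}$ for $l\le k$ and at most $-\frac1{4m}$ for $l>k$. Thus $F_j(k)-F_j(a)$ is at least $d_j(a+1)/(4m)$ for $a<k$, and at least $d_j(a)/(4m)$ for $a>k$. By (6),

$$F_j(a)+\kappa h_j(a)\le F_j(k)\qquad\text{for all }a\in\{0,\dots,m\}\setminus\{k\}.\tag{7}$$

Since the $\lambda_l$ decrease, $F_*$ is maximized at both $k-1$ and $k$.

View a responder $\hat\pi$ as the defense in which the guard always responds and the other agents idle. Let $\psi_k\in[0,C]$ be the term of $\Psi(\hat\pi)$ for type $(v,k)$, and put

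$$\Lambda_k(\eta)=\frac\tau Q\sum_jF_j(k)+(1-\tau)F_*(k)+\frac{\lambda_k\eta}2.$$

Before the final step, $\hat\pi$ and $\pi_0$ have identical plans. A deterministic attack therefore makes the same announcements and reports against both. If it idles early, extend its string arbitrarily and regard its later reports as $0$. Applying (7) test by test, and noting that $\nu=\tau\kappa/Q$, we get $L(\hat\pi,\rho)-\lambda_kL(\pi_0,\rho)\le\Lambda_k(0)+\nu\psi_k$. By linearity, every attack satisfies

$$L(\hat\pi,\rho)\le\Lambda_k(\eta_\rho)+\nu\psi_k.\tag{8}$$

**Matching attacks.** Consider three attacks that ignore the plans and announce a string attaining $\psi_k$.

| Report at tests | Report at side state | Severity |
|---|---|---|
| $k$ | $k$ | $k/m$ |
| $k$ | $k-1$ | $(k-1+\tau)/m$ |
| $k-1$ | $k-1$ | $(k-1)/m$ |

The first two attain equality in (8). The third falls short by at most $\frac{\tau}{8m^2}+\nu C\le\frac{\tau}{4m^2}$, where we used (6) and $\nu C\le\frac\tau{16m^2}$. Their mixtures therefore attain (8) at every severity in $[\frac{k-1+\tau}m,\frac km]$. They come within $\frac\tau{4m^2}$ of it on the *gap* $(\frac{k-1}m,\frac{k-1+\tau}m)$.

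Now let $\pi$ be any defense. Let $\hat\pi$ simulate its plans and memory updates, but keep the potential victims idle and replace following by a fixed response. This needs no extra memory. Against any of the attacks above, couple the two plays. They visit the same states unless the play of $\pi$ ends with loss one. At the final step, $\hat\pi$ loses nothing if the report is $0$, and otherwise it loses no more than $\pi$. So the lower bounds just obtained for $\hat\pi$ also hold for $\pi$.

**Averaging over the $K$ levels.** For $l\in[K]$, let $k(l)=\lceil lm/K\rceil$. Let $J_0$ be the average of $\Lambda_{k(l)}(l/K)$ over $v$ and $l$. For $0\le\eta\le k/m$ we have $0\le\Lambda_k(\eta)\le\Lambda_k(k/m)\le1/4$, so $J_0\in[0,1/4]$.

Since $\Lambda_k$ increases, (8) gives $\ell_{v,l}(\hat\pi)\le\Lambda_{k(l)}(l/K)+\nu\psi_{k(l)}$. The matching attack of severity $l/K$ gives the reverse inequality for $\pi$, up to $\frac\tau{4m^2}$ when $l/K$ lies in a gap. The fraction of such $l$ is at most $\tau+m/K\le2\tau$, so the gaps contribute at most $\frac{\tau^2}{2m^2}$.

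Finally, the fraction of $l$ with $k(l)=k$ is within $1/K\le\tau/m$ of $1/m$. Replacing the average of $\nu\psi_{k(l)}$ by $\nu\Psi(\hat\pi)$ thus costs at most $\tau\nu C\le\frac{\tau^2}{16m^2}$. Both claims follow. ∎

### A.7 Proof of Theorem 5.2

Let $\tau=2^{-9}$, and let $m$ be the largest even integer at most $\tau\min\{K,\epsilon^{-1/2}\}$. Then $Nm\ge2^{-10}D$.

The sender announces an $N\times m/2$ array $\sigma$, column by column, and the window shows the bits of the current column. Two dummy rounds with empty windows follow. Write type $(v,2i-1+\xi)$ as $(v,i,\xi)$, where $\xi\in\{0,1\}$. Column $i$ has two tests.

- Its *audit* occurs just after the column is announced. Type $(v,i,\xi)$ scores $\mathbf 1\{\sigma_{v,i}=\xi\}$.
- Its *quiz* occurs after the dummy rounds. Type $(v,i,\xi)$ scores $\mathbf 1\{r_v\ne\xi\}$.

Types of other columns score zero. Here $Q=m$, $C=2$ and $\nu=\tau/(32m^2)$. A responder that remembers $\sigma$ and answers $r_v=\sigma_{v,i}$ has $\Psi=1$.

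Now take a responder with $M$ memory values. Let type $(v,i,\xi)$ draw $\sigma$ uniformly subject to $\sigma_{v,i}=\xi$. Then $\Psi\ge1+e$, where $e$ is the average over $(v,i)$ of $\Pr(r_v\ne\sigma_{v,i}\mid\text{quiz }i)$ for uniform $\sigma$.

Condition on reaching the dummy rounds, an event independent of $\sigma$. Let $S$ be the memory after the first of them. The response to a quiz depends on $\sigma$ only through $S$. Independence of the bits, Fano's inequality and concavity of the binary entropy $\mathrm{ent}$ give

$$\log_2M\ge I(\sigma;S)\ge\sum_{v,i}I(\sigma_{v,i};S)\ge\frac{Nm}2\big(1-\mathrm{ent}(e)\big).$$

If $\log_2M\le Nm/11$, then $\mathrm{ent}(e)\ge9/11>\mathrm{ent}(1/4)$, so $e>1/4$. By Proposition 5.1, every defense with at most $Nm/11$ bits is suboptimal by more than

$$\frac\nu4-\frac{2\tau^2}{m^2}=\frac{2^{-17}}{m^2}\ge2\epsilon.$$

It remains to note that $Nm/11\ge2^{-14}D$. ∎

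### A.8 Proof of Theorem 5.3

We reduce from the following problem. The input is a 3-CNF formula with $n$ variables, each occurring in at most $d$ clauses. One must decide whether it is satisfiable or every assignment violates at least $\zeta n$ clauses. For suitable constants $d$ and $\zeta\in(0,1)$, this is NP-hard by the PCP theorem (Arora et al., 1998) and the linear-size reduction to bounded occurrence (Papadimitriou & Yannakakis, 1991). By the same reduction, it needs time $2^{\Omega(n)}$ under Gap-ETH. Assuming $n\ge N$, we may add unused variables and halve $\zeta$ so that $n=Nm/2$ with $m$ even.

**The announcement game.** Arrange the variables in an $N\times m/2$ array. As in A.7, a type is a variable $x$ together with a bit $\xi$. The sender announces a sign bit $\sigma_0$ and then an assignment $\sigma$, column by column. The window shows the sign and the current column. The *claim* of type $(x,\xi)$ is that $x$ has value $\xi\oplus\sigma_0$. In the audit after a column, a type of that column scores $d$ if its claim agrees with $\sigma$. All other audit scores are zero.

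Each row meets at most $dm/2$ clauses. Greedy coloring therefore divides the clauses into $3dm/2$ groups such that no two clauses of a group meet the same row. Each group has at most $N$ clauses and forms one test at the end. The response gives a bit $r_\varphi$ to each clause $\varphi$ of the group, and the score is

$$\sum_{\varphi\text{ in the group}}\Big[r_\varphi\,\mathbf 1\{\text{the claim satisfies }\varphi\}+\frac{1-r_\varphi}n\Big].$$

This is at most $\mathbf 1\{x\text{ occurs in the group}\}+2/m$. For one test and one row, the score bounds sum to at most $\max\{2d,8\}$. For one type, they sum over the tests to at most $5d$. We may thus take $C=8d$, and we have $m\le Q\le2dm$.

**Its value.** Let $\mathrm{sat}(\sigma)$ count the satisfied clauses, and let $\sigma^*$ maximize it. We claim that

$$\min\Psi=d+\mathrm{sat}(\sigma^*)/n.\tag{9}$$

For the upper bound, set $r_\varphi=1$ exactly when $\sigma$ violates $\varphi$. A claim that agrees with $\sigma$ satisfies no violated clause, so its type scores $d+\mathrm{sat}(\sigma)/n$. Any other claim forfeits the audit score $d$ and satisfies at most $d$ clauses, so its type scores no more.

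For the lower bound, let type $(x,\xi)$ announce $\sigma^*$ with sign $\xi\oplus\sigma^*_x$. Every type collects its audit score. The announcement is independent of $x$, and hence so is the response. A clause satisfied by $\sigma^*$ is satisfied by the claim with probability at least $1/n$. It thus contributes at least $1/n$ whatever the response, which proves (9).

**The gap.** Apply Proposition 5.1 with $\tau=\zeta/(1024d^2)$ and any $K\ge m/\tau$ that is polynomial in $n$. Then $\nu\ge\tau/(256d^2m^2)$, so $\nu\zeta/2\ge2\tau^2/m^2$. With $n'$ the number of clauses, set

$$\epsilon=\frac{\tau^2}{3m^2},\qquad J^\circ=J_0+\nu\Big(d+\frac{n'}n-\frac\zeta2\Big)\in[0,1].$$

If the formula is satisfiable, then $\min J\ge J^\circ+3\epsilon$. In the other case, $\min J\le J^\circ-3\epsilon$. An $\epsilon$-approximation of $\min J$ therefore decides the instance.

For the second task, add a first step at which the guard may quit with loss $J^\circ$, and let the reference continue. A defense that quits with probability $\alpha$ and otherwise plays $\pi$ has objective $\alpha J^\circ+(1-\alpha)J(\pi)$. Every $\epsilon$-optimal defense thus has $\alpha\ge2/3$ in the satisfiable case and $\alpha\le1/3$ in the other.

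For fixed $N$, the reduction takes polynomial time and $1/\epsilon=O(n^2)$. Taking $N=1$ proves (i). Moreover, $D\le N\epsilon^{-1/2}\le4n/\tau$, where $\tau$ does not depend on $N$. This proves (ii). ∎

## B Variants of the Model

**A continuum of severities.** If severity is uniform on $[0,1]$, the average of $\ell_{v,k}$ is replaced by $\int_0^1f$. The two differ by at most $2/K$, because a concave function into $[0,1]$ has total variation at most two. Theorem 4.3 with $K=\lceil4/\epsilon\rceil$ and accuracy $\epsilon/2$ therefore solves this problem with exponent $O(N/\sqrt\epsilon)$. The hard games do not depend on $K$, so the same estimate transfers both lower bounds.

**Discounting.** For rewards $|R|\le1$, use the loss $(1-\gamma)\gamma^t(1-R)/2$ at step $t$. Truncation at step $H$ changes losses by at most $\gamma^H$ and severities by $O(\gamma^H/\Delta^v)$. The supergradient argument in A.3 also applies to the untruncated game, and its multipliers are at most $K$. Hence each $\ell_{v,k}$ changes by $O(K\gamma^H/\Delta^v)$. Theorem 4.3 thus applies with $H=O\big(\frac1{1-\gamma}\log\frac K{\epsilon\min_v\Delta^v}\big)$.

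**Independent randomization.** Suppose the agents must randomize independently given the public history. Both lower bounds still hold, since only the guard makes choices in the near-optimal defenses.

The upper bound on memory also holds. The proof of Proposition 4.2(ii) keeps the plan distributions of the given defense and updates certificates deterministically. We may therefore restrict (2) and (3) to product distributions and deterministic updates, which every agent can track. This restriction is not linear, so we claim the running time of Theorem 4.3 only for teams with shared randomness.
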